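# Tail-Robust Off-Policy Evaluation: Minimax Rates under Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-policy evaluation (OPE) estimates the value of a target policy from data logged under another, unknown policy. Its optimality theory assumes light-tailed rewards, an assumption that many applications violate. In this paper, we determine the minimax rate when the reward has only $p\in(1,2]$ moments. Suppose that the behavior policy is $\alpha$-smooth and the mean reward is $\beta$-smooth in dimension $d$, and that the unknown design densities are as smooth as both. With $N$ trajectories the rate is $N^{-\rho}$, where
$$\rho=\min\Big\{1-\frac1p,\ \frac{2(\alpha+\beta)}{d+2\alpha+\beta p/(p-1)}\Big\}.$$
An explicit estimator attains this rate with no logarithmic loss and no knowledge of $p$. It clips the rewards at a different empirical quantile for each covariate resolution. At low smoothness and $p<2$, every estimator that is linear in a single transformation of the rewards is polynomially slower. We also determine the minimax rate when the behavior policy and a conditional generative model are supplied as black boxes. In that setting, with $p<2$, no pair of nonparametric nuisance rates suffices for on-policy accuracy.

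*Keywords: off-policy evaluation, heavy tails, double robustness, higher-order estimation, minimax rate, sequential decision making.*

## 1 Introduction

Online platforms, hospitals and public agencies often need the value of a policy before deploying it. The outcomes they care about, such as viewing time, medical cost and income, tend to be dominated by a few very large observations. The evaluation must then remove confounding and withstand heavy tails at the same time.

Each task is well understood on its own. Doubly robust (DR) estimators remove confounding up to a product of nuisance errors (Robins et al., 1994; Jiang and Li, 2016). For bounded outcomes, Balakrishnan et al. (2023), Jin and Syrgkanis (2025) and Gu et al. (2026) studied what is achievable with black-box nuisance estimates. Under Hölder conditions and a sufficiently smooth design, Robins et al. (2008, 2009, 2017) obtained the exponent $\min\{1/2,\,2(\alpha+\beta)/(d+2\alpha+2\beta)\}$ using higher-order influence functions. Without confounding, a mean with $p\le2$ moments can be estimated at the rate $N^{-(1-1/p)}$ and no faster (Devroye et al., 2016). We call this the on-policy rate.

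Less is known about the two tasks together. Hill and Chaudhuri (2024) trimmed inverse probability weighted estimators under limited overlap. Athey et al. (2023) treated heavy-tailed randomized experiments with parametric treatment effects. Deuber et al. (2021) studied extreme quantile effects, and Ma et al. (2024) studied means under departures from random missingness. Our starting point is Xu et al. (2022), who estimated DR quantiles with a conditional generative model and averaged them into a "tail-robust" estimator of the value. They reported large numerical gains, but their theory concerns a fixed quantile level.

This paper asks how accurately a heavy-tailed value can be estimated, and whether treating quantile levels separately is necessary. The difficulty is that the two standard remedies interfere. Higher-order corrections put large weights on a few observations, which calls for heavy clipping. Clipping in turn destroys the smoothness of the mean reward on which those corrections rely.

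We make four contributions.

1. We find the minimax rate under Hölder conditions, for any fixed number of stages, and attain it adaptively in $p$. The on-policy rate is attainable exactly when $2\alpha+p\beta\ge(p-1)d$.
2. We prove that estimators linear in one transformation of the rewards, including those clipped at one fixed level, need $p\alpha+p\beta\ge(p-1)d$ and are polynomially suboptimal otherwise.
3. We show that the same formula converts on-policy rates into off-policy rates for other linear functionals, including the reward density.
4. We find the minimax rate for $p\ne2$ under the kind of black-box guarantees assumed by Xu et al. (2022).

Several ingredients have precedents. Multiresolution truncation of multilinear functionals goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008). Our lower bounds adapt the random perturbations of Robins et al. (2009). Clipping at sample-split quantiles follows Lugosi and Mendelson (2021), and scale-dependent truncation is familiar from chaining (Ossiander, 1987).

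Section 2 presents the estimator for a single stage, and Section 3 treats multiple stages. Section 4 states the results and Section 5 concludes. The proofs are in the supplementary material.

## 2 Single-Stage Decision Making

### 2.1 Preliminaries

We observe $N$ independent copies of $(X,A,R)$, consisting of a covariate $X\in[0,1]^d$, an action and a real reward. The target policy $\pi$ is deterministic. Put $I=\mathbb I\{A=\pi(X)\}$, let $f$ be the density of $X$, and define
$$b(x)=\mathbb P(I=1\mid X=x),\quad g=bf,\quad m(x)=\mathbb E(R\mid X=x,I=1),\quad v=mg .$$
Under consistency, no unmeasured confounding and positivity, the value of $\pi$ is
$$\mu=\int mf=\int vf/g .$$

The functions $b$, $m$ and $g$ are unknown, with Hölder smoothness $\alpha>0$, $\beta>0$ and $\gamma=\max(\alpha,\beta)$, and $1/M\le g\le M$. Section 4 gives the precise conditions. Throughout, $q=p/(p-1)$.

### 2.2 Tail-Robust Off-Policy Evaluation

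We first give the informal reasoning behind the estimator. Confounding at covariate resolution $h$ contributes about $h^{\alpha+\beta}$ to $\mu$. For small $h$, it can be learned only from the roughly $N^2h^d$ pairs of observations that lie within distance $h$.

Clipping the rewards at $T$ changes $\mu$ by up to $T^{1-p}$. It changes the contribution of resolution $h$ by only $h^\alpha T^{1-p}$, because the behavior policy varies little at that scale. This contribution therefore behaves like $h^\alpha$ times an ordinary mean estimated from $\nu=N^2h^{d+2\alpha}$ observations.

We should thus clip it at the $(1-1/\nu)$th quantile, which gives error $h^\alpha\nu^{-1/q}$, and discard it once that error exceeds $h^{\alpha+\beta}$. Balancing the two gives the second exponent in $\rho$.

### 2.3 Estimation Procedure

The procedure has four steps. It uses $\alpha$, $\beta$ and $M$, but not $p$.

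#### Step 1: Sample Splitting

Let $L=\lceil 4d/\min(\gamma,1)\rceil+1$. Form $L+4$ disjoint folds of size $n=\lfloor N/(L+4)\rfloor$. Three of them are reserved as the pilot, quantile and validation folds.

#### Step 2: Nuisance Function Estimation

Let $\tilde h$ be the largest power of $1/2$ with $n\tilde h^{4d}\le1$. From the pilot fold, compute the histogram estimate of $g$ on dyadic cubes of side $\tilde h$. Clip it to $[1/M,M]$ and call the result $\hat g$. Replace $1/g$ by
$$\frac1{\hat g}\sum_{i=0}^{L-1}(1-g/\hat g)^i=\frac{1-(1-g/\hat g)^L}{g}.\tag{1}$$
Expanding in powers of $g$ approximates $\mu$ by a sum of a fixed number of integrals
$$\Lambda=\int c(x)\prod_{l=0}^r u_l(x)\,dx,\qquad r\ge1.\tag{2}$$
Here $c$ is known, bounded and constant on the pilot cubes. The factors are $u_0=v$, $u_1=f$ and $u_l=g$ for $l\ge2$. Their smoothness indices are $s_0=\beta$, $s_1=\alpha$ and $s_l=\gamma$ for $l\ge2$.

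#### Step 3: Multiresolution Expansion

Let $h_0$ be the largest power of $1/2$ with $nh_0^d\le1$, and put $h_j=2^{-j}h_0$. The level-$j$ cubes are the dyadic cubes of side $h_j$. Let $P_j$ be the orthogonal projection in $L^2([0,1]^d)$ onto functions that are polynomials of degree at most $\lceil\gamma\rceil$ on each level-$j$ cube. Define $P_j^+$ in the same way with degree $r\lceil\gamma\rceil$, and set $P_{-1}=0$.

Substitute $u_l=\sum_{j\ge0}(P_j-P_{j-1})u_l$ into (2). In each resulting product, call the first factor of maximal level the leading factor. Fix its index and the levels of the other $r$ factors, and let $J$ be the largest of those levels.

Summing over the possible levels of the leading factor applies either $\mathrm{Id}-P_{J-1}$ or $\mathrm{Id}-P_J$ to it. The rest of the integrand is a polynomial of degree at most $r\lceil\gamma\rceil$ on each level-$J$ cube, so $\mathrm{Id}$ can be replaced by $P_J^+$. We assign level $J$ to the leading factor. This gives
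$$\Lambda=\sum_{\mathbf j}\Lambda_{\mathbf j},\qquad \Lambda_{\mathbf j}=\int c\prod_{l=0}^r Q_lu_l,\tag{3}$$
where $Q_l$ is a difference of projections with level $j_l$. In every term, **the highest level occurs at least twice**. Each level vector $(j_0,\dots,j_r)$ appears in at most $r+1$ terms.

For each term, put $z_l=h_{j_l}^{s_l}$ if $j_l\ge1$ and $z_l=1$ otherwise. Define
$$H=\prod_{l=1}^r z_l,\qquad V=2^{d(\sum_l j_l-\max_l j_l)},\qquad \nu=nH^2/V\le n .$$
We call $\nu$ the effective sample size of the term. Only finitely many terms have $\nu\ge1$.

#### Step 4: Tail-Robust Mean Value Estimation

Give each factor its own unreserved fold, and let $Q_l(x,y)$ denote the kernel of $Q_l$. For a transformation $\varphi$ of the reward, put
$$\widehat\Lambda_{\mathbf j}(\varphi)=\int c(x)\prod_{l=0}^r\Big\{\frac1n\sum_{i\in\text{fold }l}\xi_{l,i}\,Q_l(x,X_i)\Big\}dx .\tag{4}$$
The weight $\xi_{l,i}$ is $I_i\varphi(R_i)$ for the factor $v$, $1$ for $f$, and $I_i$ for $g$.

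Let $Y=I|R|$. For a term with $\nu\ge1$, let $T$ be the $\lceil n/\nu\rceil$th largest value of $Y$ in the quantile fold, and let $\varphi_T$ clip to $[-T,T]$. With $\mathbb E_n$ denoting the average over the validation fold, compute
$$\widehat\Omega=\mathbb E_n(Y-T)_++\{\mathbb E_n\min(Y,T)^2/\nu\}^{1/2}.$$
Keep the term if $\nu\ge1$ and $\widehat\Omega\le z_0$. The estimator $\hat\mu$ is the sum of $\widehat\Lambda_{\mathbf j}(\varphi_T)$ over the kept terms of all the integrals (2).

Since $\varphi_T(R)=\int_0^T(\mathbb I\{R>t\}-\mathbb I\{R<-t\})\,dt$, the estimator aggregates over reward thresholds, in the spirit of Xu et al. (2022). The new feature is that more extreme thresholds receive a coarser adjustment for confounding.

## 3 Sequential Decision Making

### 3.1 Preliminaries

A trajectory is now $(X_1,A_1,\dots,X_K,A_K,R)$, where $R$ is the final outcome, for example a cumulative reward. We assume consistency, sequential randomization and positivity. Let $I_k$ indicate that the first $k$ actions agree with $\pi$, with $I_0=1$. Write $X=(X_1,\dots,X_K)$ and
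$$b_k=\mathbb P(I_k=1\mid I_{k-1}=1,X_1,\dots,X_k),\qquad m(x)=\mathbb E(R\mid X=x,I_K=1).$$
We use $\mathbb P_\pi$ and $\mathbb E_\pi$ for the law of a trajectory under $\pi$.

### 3.2 Evaluation with Smooth Nuisance Functions

Let $X\in[0,1]^d$, where $X_K$ has at least one coordinate. Let $f_k$ and $g_k$ be the subdensities of $(X_1,\dots,X_k)$ on the events $I_{k-1}=1$ and $I_k=1$. Then $b_k=g_k/f_k$, and
$$\mu=\int v\prod_{k=1}^K f_k/g_k,\qquad v=mg_K.\tag{5}$$

We regard $f_k$ and $g_k$ as functions on $[0,1]^d$. They are the subdensities of $(X_1,\dots,X_k)$ padded with independent uniform coordinates.

Use $KL+4$ folds and apply (1) to every $1/g_k$. This again produces integrals (2), now with $u_0=v$, $u_1=f_K$, and the other factors taken from $f_1,\dots,f_{K-1},g_1,\dots,g_K$. In (4), use the padded covariates, with weight $I_K\varphi(R)$ for $v$, $I_{k-1}$ for $f_k$ and $I_k$ for $g_k$. Put $Y=I_K|R|$. The rest of the construction of $\hat\mu$ is unchanged.

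### 3.3 Evaluation with a Conditional Generative Model

Now let the covariates be arbitrary, and let $F_k$ be the conditional law of $R$ given $(X_1,\dots,X_k)$ under $\pi$. Suppose we are given estimates $\hat b_k$ and generative models $\hat F_k$, trained on separate data and treated as fixed. Put $\omega_k=I_k/\prod_{l\le k}\hat b_l$ and $\omega_0=1$.

For a set $E\subset\mathbb R$, let $\bar U,\bar J,\bar Z$ be the sample means of
$$U=\omega_K\mathbb I\{R\in E\},\quad J=\sum_k(\omega_{k-1}-\omega_k)\hat F_k(E),\quad Z=\sum_k\omega_{k-1}\hat F_k(E)^2 .$$
The inverse probability weighted estimator of $\mathbb P_\pi(R\in E)$ is $\bar U$, and the DR estimator is $\bar U+\bar J$.

A generator that is accurate in total variation can still put far too much mass in the tails. We therefore define $\hat P(E)$ as
$$\bar U+\bar J\cdot\mathbb I\{\bar Z\le(1+12KM^{2K})\bar U\},\quad\text{clipped to }[0,\,2M^K\bar U],$$
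and set
$$\hat\mu_{\rm G}=\int_0^\infty\{\hat P((t,\infty))-\hat P((-\infty,-t))\}\,dt .$$

## 4 Theory

Fix $M\ge2^{K+1}$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $d,K,\alpha,\beta,p$ and $M$. The results hold for all sufficiently large $N$.

### 4.1 The minimax rate under smoothness

Let $\mathcal H^s$ be the Hölder ball on $[0,1]^d$ whose members have derivatives up to order $\lceil s\rceil-1$ bounded by $M$, with those of top order $(s-\lceil s\rceil+1)$-Hölder with constant $M$.

**Assumptions.**

- **(A1)** $m\in\mathcal H^\beta$.
- **(A2)** $f_K\in\mathcal H^\alpha$. The functions $f_1,\dots,f_{K-1},g_1,\dots,g_K$ belong to $\mathcal H^\gamma$, and $g_k\ge1/M$ for all $k$.
- **(A3)** $\mathbb E(I_K|R|^p)\le M$.

**Remark.** Up to constants, the first part of (A2) says that $b_K$ is $\alpha$-smooth. When $\alpha\ge\beta$, (A2) asks only that the covariate densities and behavior policies be $\alpha$-smooth and bounded away from zero. Apart from its mean, the conditional law of the reward may vary arbitrarily with $x$.

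**Theorem 1.** *Let $p\in(1,2]$, let $\mathcal P_p$ be the class of laws satisfying (A1)–(A3), and put*
$$\rho=\min\Big\{\frac1q,\ \frac{2(\alpha+\beta)}{d+2\alpha+q\beta}\Big\}.\tag{6}$$

*(a) The estimator $\hat\mu$ satisfies $\sup_{\mathcal P_p}\mathbb E|\hat\mu-\mu|\lesssim N^{-\rho}$.*

*(b) For some $c>0$, every estimator $\tilde\mu$ satisfies $\sup_{\mathcal P_p}\mathbb P(|\tilde\mu-\mu|\ge cN^{-\rho})\ge1/4$. This remains true if the $g_k$ are known and (A3) holds conditionally on $X$.*

Comparing the two exponents in (6) gives the following.

**Corollary 1.1.** *The on-policy rate $N^{-(1-1/p)}$ is attainable over $\mathcal P_p$ if and only if $2\alpha+p\beta\ge(p-1)d$.*

At $p=2$ we recover the exponent of Robins et al. and their threshold $\alpha+\beta\ge d/2$. For $p<2$ the symmetry between the two nuisance functions is lost, and smoothness of the behavior policy is worth more than smoothness of the mean reward.

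The next theorem shows that (6) cannot be reached by clipping the rewards once and applying a linear method. Call an estimator *single-transform* if it has the form
$$W_0+\sum_{i=1}^N W_i\,\varphi(R_i).$$
Here $\varphi$ is any deterministic function, possibly depending on $N$ and $p$, and the $W_i$ are any functions of all the covariates and actions. This class contains inverse probability weighting. It also contains DR and higher-order influence function estimators built on linear smoothers whose tuning does not use the rewards, with or without clipping at a fixed level.

**Theorem 2.** *Let $p\in(1,2)$ and $q(\alpha+\beta)<d$. Every single-transform estimator satisfies*
$$\sup_{\mathcal P_p}\mathbb E|\tilde\mu-\mu|\gtrsim N^{-\rho'},\qquad \rho'=\frac{2(\alpha+\beta)}{d+q\alpha+q\beta}<\rho .$$

Without confounding, the sample mean already attains the optimal rate in expected absolute error. The polynomial gap thus comes from the interaction of heavy tails with confounding.

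### 4.2 Other functionals of the reward distribution

Let $\mathcal C$ be a convex class of reward laws and $\theta$ an affine functional on $\mathcal C$. The following condition describes an on-policy rate of $N^{-1/q}$, for some $q\ge2$, in the manner of Donoho and Liu (1991).

- **(A3′)** The law $F_x$ of $R$ given $X=x$ and $I_K=1$ lies in $\mathcal C$ for every $x$. Moreover:
  - (i) For each $\nu\ge1$, some $\varphi_\nu$ satisfies $|\int\varphi_\nu\,dF-\theta(F)|\lesssim\nu^{-1/q}$ and $\int\varphi_\nu^2\,dF\lesssim\nu^{1-2/q}$, uniformly over $F\in\mathcal C$.
  - (ii) For each large $\nu$, some $F_\pm\in\mathcal C$ with $|\theta(F_\pm)|\le M/2$ satisfy $\int(\sqrt{dF_+}-\sqrt{dF_-})^2\le1/\nu$ and $\theta(F_+)-\theta(F_-)\gtrsim\nu^{-1/q}$.

**Theorem 3.** *Put $m(x)=\theta(F_x)$ and define $\mu$ by (5). Under (A1), (A2) and (A3′), the minimax expected absolute error is of order $N^{-\rho}$, with $\rho$ given by (6). The constants may also depend on those in (A3′).*

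For example, the value at a point of an $s$-Hölder density satisfies (A3′) with $q=2+1/s$, by the usual kernel estimator and bump perturbation (Tsybakov, 2009). Theorem 3 therefore gives the optimal rate for the reward density under $\pi$ at a given point. This is the type of quantity that enters the variance of a quantile estimator.

### 4.3 The minimax rate with black-box nuisance functions

Let $\|\cdot\|$ be the $L^2(\mathbb P_\pi)$ norm, and let $\varepsilon,\delta\in(0,1]$.

- **(A4)** For every $k$, we have $b_k,\hat b_k\in[1/M,1]$, $\|\hat b_k-b_k\|\le\varepsilon$ and $\|\mathrm{TV}(\hat F_k,F_k)\|\le\delta$.

**Theorem 4.** *Under (A4), for every Borel set $E$ with $u=\mathbb P_\pi(R\in E)$,*
$$\mathbb E|\hat P(E)-u|\lesssim\min\big\{u,\ \sqrt{u/N}+\varepsilon\min(\delta,\sqrt u)\big\}.\tag{7}$$
*If (A3) also holds, then $\mathbb E|\hat\mu_{\rm G}-\mu|\lesssim\mathcal R$, where*
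$$\mathcal R=\begin{cases}N^{-1/q}+\min\{(\varepsilon\delta)^{1/q},\ \varepsilon^{2/q}\},&1<p<2,\\ N^{-1/2}+\min\{(\varepsilon\delta)^{1/q},\ \varepsilon\delta^{1-2/p}\},&p>2.\end{cases}$$
*Conversely, if $\delta\ge N^{-1/2}$, there are fitted models for which every estimator has worst-case risk $\gtrsim\mathcal R$ under (A3) and (A4).*

**Remark.** For a fixed law with $\mathbb E_\pi|R|<\infty$, (7) and dominated convergence show that $\hat\mu_{\rm G}$ is consistent whenever $\varepsilon\delta\to0$. This is the first-moment property sought by Xu et al. (2022).

Rates behave differently. Those authors show that $\varepsilon,\delta=o(N^{-1/4})$ suffices for a fixed quantile. For the mean with $p>2$ and $\varepsilon=\delta=N^{-a}$, root-$N$ accuracy requires $a\ge q/4>1/4$. With $p<2$ and $\delta\ge N^{-1/2}$, the on-policy rate requires $\varepsilon\lesssim N^{-1/2}$.

## 5 Conclusion

We determined the minimax rate of OPE with heavy-tailed rewards, both under smoothness and under black-box guarantees. In the smooth model the optimal estimator matches each covariate resolution with its own reward quantile, and at low smoothness no single-transform estimator can compete with it.

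Some questions remain. Theorem 1 requires known smoothness indices and $\gamma$-smooth design densities. Theorem 4 leaves out the boundary case $p=2$. We have not constructed confidence intervals or examined numerical performance.

## References

Athey, S., Bickel, P., Chen, A., Imbens, G. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Deuber, D., Li, J., Engelke, S. and Maathuis, M. (2021). Estimation and inference of extremal quantile treatment effects for heavy-tailed distributions. arXiv:2110.06627.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Donoho, D. and Liu, R. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* 19.

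Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hill, J. and Chaudhuri, S. (2024). Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458.

Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49.

Ma, T., Verchand, K., Berrett, T., Wang, T. and Samworth, R. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

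Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Rotnitzky, A. and Zhao, L. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

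Xu, Y., Shi, C., Luo, S., Wang, L. and Song, R. (2022). Quantile off-policy evaluation via deep conditional generative learning. arXiv:2212.14466.

---

# Supplementary Material

## A Upper Bounds under Smoothness

We use two standard facts about piecewise polynomial projections. First, the kernel of a level-$j$ operator $Q$ in (3) is $O(h_j^{-d})$ and vanishes when $\|x-y\|_\infty>2h_j$. Hence $\int|Q(x,y)|\,dx$ and $\int|Q(x,y)|\,dy$ are bounded.

Second, the projections reproduce local Taylor polynomials. The function $v=mg_K$ is $\beta$-Hölder because $\gamma\ge\beta$. So every factor satisfies $\|Q_lu_l\|_\infty\lesssim z_l$, the expansion (3) converges absolutely, and
$$|\Lambda_{\mathbf j}|\lesssim Hz_0.\tag{8}$$
Lemmas 1 and 2 hold conditionally on the pilot fold.

### A.1 Lemma 1: A Fixed Transformation

**Lemma 1.** *Let $v_\varphi(x)=g_K(x)\,\mathbb E\{\varphi(R)\mid X=x,I_K=1\}$ and $\sigma_\varphi^2=\mathbb E\{I_K\varphi(R)^2\}$. Then*
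$$\mathbb E|\widehat\Lambda_{\mathbf j}(\varphi)-\Lambda_{\mathbf j}|\lesssim H\big(\|v_\varphi-v\|_1+\sigma_\varphi/\sqrt\nu\big).$$

*Proof.* The folds are independent, so the bias equals $\int c\,Q_0(v_\varphi-v)\prod_{l\ge1}Q_lu_l$. This is $O(H\|v_\varphi-v\|_1)$.

For the variance, let $(\xi_l,Z_l)$ be the weight and location of one observation from fold $l$. The statistic is the average, over one observation per fold, of
$$G=\int c(x)\prod_l\xi_lQ_l(x,Z_l)\,dx .$$
For $S\subset\{0,\dots,r\}$, let $G_S$ be the conditional mean of $G$ given $(\xi_l,Z_l)_{l\in S}$. At most a fraction $n^{-|S|}$ of pairs of index tuples agree exactly on $S$. Therefore
$$\operatorname{Var}\widehat\Lambda_{\mathbf j}(\varphi)\le\sum_{S\ne\emptyset}n^{-|S|}\,\mathbb EG_S^2 .$$

Let $a$ have the highest level in $S$. The Cauchy–Schwarz inequality for the measure $|Q_a(x,Z_a)|\,dx$ gives
$$G_S^2\lesssim\int\xi_a^2|Q_a(x,Z_a)|\prod_{l\in S\setminus\{a\}}\xi_l^2Q_l(x,Z_l)^2\prod_{l\notin S}\{\mathbb E\,\xi_lQ_l(x,Z_l)\}^2\,dx .$$
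Put $e_l(x)=\mathbb E\,\xi_l^2|Q_l(x,Z_l)|$. We have the following bounds.

- For $l\ge1$, $e_l\lesssim1$, and $\int e_0\lesssim\sigma_\varphi^2$.
- By the kernel bound, $\mathbb E\,\xi_l^2Q_l(x,Z_l)^2\lesssim n2^{dj_l}e_l(x)$.
- By Cauchy–Schwarz and boundedness of the subdensities, $\{\mathbb E\,\xi_lQ_l(x,Z_l)\}^2\lesssim e_l(x)$.

It follows that
$$\mathbb EG_S^2\lesssim\sigma_\varphi^2\prod_{l\in S\setminus\{a\}}n2^{dj_l}\le\sigma_\varphi^2\,n^{|S|-1}V .$$
The variance is thus $\lesssim\sigma_\varphi^2V/n=\sigma_\varphi^2H^2/\nu$. ∎

### A.2 Lemma 2: Adaptation to the Tail

**Lemma 2.** *Under (A1)–(A3) with $p\in(1,2]$, each term of (3), whether kept or discarded, contributes expected absolute error*
$$\lesssim H\{\min(z_0,\nu^{-1/q})+n^{-1/q}\}.$$

*Proof.* If $\nu<1$, the term is discarded and the claim follows from (8) and $z_0\le1$. Suppose that $1\le\nu\le n$. For an independent copy $Y$, put
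$$B=\mathbb E\{(Y-T)_+\mid T\},\qquad\sigma^2=\mathbb E\{\min(Y,T)^2\mid T\},\qquad\Omega=B+\sigma/\sqrt\nu .$$
Condition on the quantile and validation folds. By Lemma 1 and (8), the expected error is at most a constant times
$$H\big(\Omega\,\mathbb I\{\widehat\Omega\le z_0\}+z_0\mathbb I\{\widehat\Omega>z_0\}\big)\le H\{\min(z_0,\Omega)+|\widehat\Omega-\Omega|\}.$$
It remains to show that $\mathbb E\Omega\lesssim\nu^{-1/q}$ and $\mathbb E|\widehat\Omega-\Omega|\lesssim n^{-1/q}$.

At least $n/\nu$ values in the quantile fold are at least $T$, so $\mathbb ET^p\le M\nu$. By exchangeability, $\mathbb P(Y>T)\le\lceil n/\nu\rceil/(n+1)\le2/\nu$. Hölder's inequality then gives $\mathbb EB\lesssim\nu^{-1/q}$. Since $\sigma^2\le MT^{2-p}$, Jensen's inequality gives $\mathbb E\sigma\lesssim\nu^{1/p-1/2}$. Hence $\mathbb E\Omega\lesssim\nu^{-1/q}$.

Let $\hat B$ and $\hat\sigma$ be the validation-fold versions of $B$ and $\sigma$. For independent centered variables $\eta_i$ and $p\in[1,2]$, we have $\mathbb E|\sum\eta_i|^p\le2\sum\mathbb E|\eta_i|^p$ (von Bahr and Esseen, 1965). Applied given $T$, this yields $\mathbb E|\hat B-B|\lesssim n^{-1/q}$.

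Also, $\operatorname{Var}(\hat\sigma^2\mid T)\le T^2\sigma^2/n$. When $\sigma>0$ we have $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|/\sigma$, and when $\sigma=0$ we have $\hat\sigma=0$ almost surely. Therefore
$$\frac{\mathbb E|\hat\sigma-\sigma|}{\sqrt\nu}\le\frac{\mathbb ET}{\sqrt{n\nu}}\lesssim\nu^{1/p-1/2}n^{-1/2}\le n^{-1/q}.\qquad∎$$

### A.3 Lemma 3: Summation over Resolutions

**Lemma 3.** *For $q\ge2$, we have $\sum_{\mathbf j}H\lesssim1$ and $\sum_{\mathbf j}H\min(z_0,\nu^{-1/q})\lesssim n^{-\rho}$.*

*Proof.* There are $O((J+1)^r)$ terms with highest level $J$. This level occurs twice, so $H\le h_J^\alpha$ when $J\ge1$. The first claim follows.

For the second claim, put $D=d+2\alpha+q\beta$ and $\kappa=(\alpha+\beta)/D$. Each summand equals
$$\min\{Hz_0,\ H^{1-2/q}(V/n)^{1/q}\}.$$
This cannot decrease when $\alpha,\beta,\gamma$ are multiplied by a common factor below one. If $2\kappa>1/q$, choose that factor to make $2\kappa=1/q$. We may therefore assume that $\rho=2\kappa\le1/q$.

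Let $h_*=n^{-2/D}$, so that $h_*^{\alpha+\beta}=n^{-\rho}$. The terms with $J=0$ contribute $O(n^{-1/q})$. In each other term, select two factors of level $J$ and write $h=h_J$.

*Case 1: $h\le h_*$.* Bound the summand by $\prod_{l=0}^rz_l$. Any two of the indices $s_l$ sum to at least $\alpha+\beta$, so the selected factors give at most $h^{\alpha+\beta}$. Each remaining $z_l$ has a bounded sum over its levels. Summing over dyadic $h\le h_*$ gives $O(n^{-\rho})$.

*Case 2: $h>h_*$.* Put $\eta=\kappa(1-d/D)/2>0$ and $\kappa'=\kappa+\eta$. Then $q\kappa'\le3/4$. Bounding the minimum by a weighted geometric mean gives
$$H\min(z_0,\nu^{-1/q})\le z_0^{1-q\kappa'}H^{1-2\kappa'}(V/n)^{\kappa'}.\tag{9}$$
In $z_0^{1-q\kappa'}H^{1-2\kappa'}$, a factor of positive level carries a power of $h_{j_l}$. For $l=0$, $l=1$ and $l\ge2$ respectively, the exponent is
$$a_0=\beta(1-q\kappa'),\qquad a_1=\alpha(1-2\kappa'),\qquad a=\gamma(1-2\kappa')\ge\max(a_0,a_1).$$

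Let $\mathcal O$ be the set of unselected factors of positive level. Since $h\le h_{j_l}\le1$, moving the exponents $a_0$ and $a_1$ to the selected factors can only increase the product. Thus
$$z_0^{1-q\kappa'}H^{1-2\kappa'}\le h^{a_0+a_1}\prod_{l\in\mathcal O}h_{j_l}^{a}.$$
Moreover, $2^{dj}\le(nh_j^d)^{-1}$ gives $V\le(nh^d)^{-1}\prod_{l\in\mathcal O}(nh_{j_l}^d)^{-1}$. Since $a_0+a_1-d\kappa'=-D\eta$, the right side of (9) is at most
$$n^{-\rho}(h_*/h)^{D\eta}\prod_{l\in\mathcal O}n^{-\kappa'}h_{j_l}^{a-d\kappa'} .$$

Now $a\ge(a_0+a_1)/2$, so $a-d\kappa'\ge-(d\kappa'+D\eta)/2$. As $h_*<h_{j_l}\le1$, each factor in the last product is at most
$$n^{-\kappa'}h_*^{-(d\kappa'+D\eta)/2}=n^{\eta-\kappa'(1-d/D)}\le n^{-\eta}.$$
Each unselected factor has $O(\log n)$ possible levels. Summing over them therefore costs a factor $\{1+O(n^{-\eta}\log n)\}^{r-1}=O(1)$. The remaining sum over dyadic $h>h_*$ is geometric and is $O(n^{-\rho})$. ∎

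### A.4 Proof of Theorem 1(a) and the Upper Bound in Theorem 3

The pilot histogram has $O(n^{1/4})$ cubes, each of volume $\asymp n^{-1/4}$. Its bias is $O(\tilde h^{\min(\gamma,1)})$. By Hoeffding's inequality, its stochastic error on one cube has $L$th absolute moment $O(n^{-L/4})$. Hence
$$\mathbb E\|\hat g_k-g_k\|_\infty^L\lesssim n^{-L\min(\gamma,1)/(4d)}+n^{(1-L)/4}\lesssim n^{-1}.$$
By (1), replacing $\mu$ with the sum of the integrals (2) costs $O(1/n)$ in expectation. The number of these integrals is bounded and $n\asymp N$. Lemmas 2 and 3 now prove Theorem 1(a).

For Theorem 3, keep a term when $\nu^{-1/q}\le z_0$, which implies $\nu\ge1$, and estimate it by $\widehat\Lambda_{\mathbf j}(\varphi_\nu)$. Lemma 1, (8) and (A3′)(i) bound its error by a constant times $H\min(z_0,\nu^{-1/q})$. Lemma 3 completes the proof. ∎

## B Lower Bounds under Smoothness

### B.1 The Design

Let $1/h$ be an integer, and divide $[0,1]^d$ into cells of side $h$. Fix a nonzero smooth function $\chi$ with compact support in $(0,1)^d$, with $|\chi|\le1$ and with zero integral along the last coordinate. Let $\chi_C$ be its rescaled copy in cell $C$. For signs $\lambda_C=\pm1$, put
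$$\zeta=\sum_C\lambda_C\chi_C,\qquad a=c_0h^\alpha,$$
where $c_0\le1/4$ is a small constant.

Use two actions per stage. In the first $K-1$ stages, the covariates are uniform and the actions are fair coin tosses. If $I_{K-1}=1$, let $X_K$ have conditional density $1+a\zeta/2$, and let $b_K=1/(2+a\zeta)$. Otherwise, let the last stage be uniform as well. The reward is zero when $I_K=0$.

Then $g_k=2^{-k}$ for all $k$, $f_k=2^{1-k}$ for $k<K$, and $f_K=2^{1-K}(1+a\zeta/2)$. So (A2) holds for small $c_0$.

Call a unit *treated* if $I_K=1$, and a *control* if $I_{K-1}=1$ and $I_K=0$. Treated covariates are uniform, and control covariates have density $1+a\zeta$. The law of the units' types and cells does not depend on $\lambda$. If cell $C$ contains $n_{0,C}$ controls and $n_{1,C}$ treated units, then
$$\mathbb E\sum_Cn_{0,C}\,n_{1,C}\le N^2h^d.\tag{10}$$

Finally, let $m=m_0+\sigma c_1h^\beta\zeta$, with $|m_0|\le M/2$ and $\sigma=\pm1$. For small $c_1$, (A1) holds and
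$$\mu=m_0+\sigma\Delta,\qquad\Delta=\tfrac12c_0c_1h^{\alpha+\beta}\textstyle\int\chi^2.\tag{11}$$

### B.2 Proof of Theorem 1(b) and the Lower Bound in Theorem 3

The class $\{F:\int|y|^p\,dF(y)\le M\}$, with $\theta$ the mean, satisfies (A3′)(ii). Indeed, let $F_\pm$ put mass $t=1/(2\nu)$ at $\pm t^{-1/p}$ and the rest at zero. It thus suffices to work under (A3′)(ii).

We use Le Cam's argument. If two mixtures are within total variation $1/2$ and have values $2\Delta$ apart, then every estimator errs by at least $\Delta$ with probability at least $1/4$ under one of them.

For the first exponent, take $\zeta=0$ and $F_x\equiv F_\pm$ with $\nu=16N$. The samples have squared Hellinger distance at most $1/16$. This gives the bound $N^{-1/q}$.

For the second exponent, take $h=1/\lceil N^{2/(d+2\alpha+q\beta)}\rceil$ and $\nu=h^{-q\beta}$. Let
$$F_x=\tfrac12(F_++F_-)+\tfrac12\sigma\tau\zeta(x)(F_+-F_-)\in\mathcal C .$$
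Here $\tau\in(0,1]$ solves $\tau\{\theta(F_+)-\theta(F_-)\}/2=c_1h^\beta$, which is possible for small $c_1$. Then (11) holds. Draw the $\lambda_C$ as independent fair signs, and call the resulting laws of the sample $\mathbb P_\sigma$.

Condition on all types and cells. Different cells are then independent. In one cell, let $\mathsf U_{\lambda_C}$ be the joint density of the controls' covariates. Let $\mathsf V_{\sigma\lambda_C}$ be that of the treated units' covariates and rewards. Write $\mathsf U_e=(\mathsf U_++\mathsf U_-)/2$ and $\mathsf U_o=(\mathsf U_+-\mathsf U_-)/2$, and define $\mathsf V_e,\mathsf V_o$ likewise.

The mixture density in the cell is $\mathsf U_e\mathsf V_e+\sigma\mathsf U_o\mathsf V_o$. Its chi-squared divergence from $\mathsf U_e\mathsf V_e$ factorizes as
$$\int\frac{\mathsf U_o^2}{\mathsf U_e}\int\frac{\mathsf V_o^2}{\mathsf V_e}\le\int(\sqrt{\mathsf U_+}-\sqrt{\mathsf U_-})^2\int(\sqrt{\mathsf V_+}-\sqrt{\mathsf V_-})^2\le2a^2n_{0,C}\cdot\frac{n_{1,C}}\nu .$$
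The last step uses subadditivity and joint convexity of the squared Hellinger distance, together with $(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2$ for $|y|\le1$.

Kullback–Leibler divergence is at most chi-squared divergence and adds over cells. By (10), both $\mathbb P_+$ and $\mathbb P_-$ have Kullback–Leibler divergence at most
$$2c_0^2N^2h^{d+2\alpha+q\beta}\le2c_0^2$$
from a common law. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2c_0\le1/2$. Since $\Delta\asymp h^{\alpha+\beta}$, the proof is complete. ∎

### B.3 Proof of Theorem 2

Use the design of B.1 with fair random signs and $h=1/\lceil N^{2/(d+q\alpha+q\beta)}\rceil$. Put $t=1/(N^2h^d)$ and $T=t^{-1/p}$. Then $t\to0$ and
$$tT=t^{1/q}\asymp\Delta\asymp N^{-\rho'}.$$
Since $q(\alpha+\beta)<d$, the quantity $Nh^d$ decays polynomially in $N$.

Let $e$ be the worst-case risk of the estimator. We may assume that $e\le\Delta/8$. Untreated units have zero reward, so we absorb them into $W_0$ and sum over treated units only.

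**Step 1: the estimator puts large weight on few units.** Take rewards in $\{-1,1\}$ with mean $\sigma c_1h^\beta\zeta$, and write $\varphi(\pm1)=\varphi_0\pm\varphi_1$. The law of the covariates and actions does not depend on $\sigma$. Apply Jensen's inequality given these variables, and compare $\sigma=1$ with $\sigma=-1$. This gives
$$\mathbb E\Big|\varphi_1c_1h^\beta\sum_iW_i\zeta(X_i)-\Delta\Big|\le e\le\Delta/8 .$$
In particular $\varphi_1\ne0$, and we rescale $\varphi$ and the weights so that $\varphi_1=1$.

By Jensen's inequality again, the bound persists when each $\lambda_C$ is replaced by its posterior mean given the covariates and actions. That mean is
$$\hat\lambda_C=\tanh\Big(\sum_{\text{controls }i\text{ in }C}\operatorname{artanh}\{a\chi_C(X_i)\}\Big),\qquad\text{so}\quad|\hat\lambda_C|\le a\,n_{0,C}.$$
Let $C(i)$ be the cell of unit $i$. By Markov's inequality, $\sum_i|W_i|\,n_{0,C(i)}\gtrsim1$ with probability at least $3/4$.

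Let $\mathcal S$ be the set of treated units that share a cell with a control. By (10), $|\mathcal S|\le8/t$ with probability at least $7/8$. The probability that some cell has more than $k$ controls is at most $N(Nh^d)^k$, which tends to zero for a large fixed $k$. So, with probability at least $1/2$,
$$\sum_{i\in\mathcal S}|W_i|\gtrsim1\quad\text{and}\quad|\mathcal S|\le8/t.\tag{12}$$
This event does not involve the rewards. Put $\vartheta=\{\varphi(T)-\varphi(-T)\}/2$.

**Step 2: if $|\vartheta|\ge T/2$, the noise is large.** Let the treated rewards be independent of the design, equal to $\pm T$ with probability $t/2$ each and to zero otherwise. Flipping the signs of the rewards in $\mathcal S$ preserves the law of the data. It changes the estimator by $2\vartheta\sum_{i\in\mathcal S}W_i\operatorname{sign}(R_i)$.

Consider the event that exactly one reward in $\mathcal S$ is nonzero. By (12),
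$$e\ge|\vartheta|\,\mathbb E\Big\{t(1-t)^{|\mathcal S|}\sum_{i\in\mathcal S}|W_i|\Big\}\gtrsim tT .$$

**Step 3: if $|\vartheta|<T/2$, the bias is large.** Consider two reward laws that do not depend on $x$. They put mass $t$ at $\pm T$, and mass $1-t$ on $\{-1,1\}$ with conditional mean $\mp t\vartheta/(1-t)$. Both have $p$th moment at most $2$.

They give the same mean to $\varphi(R)$, so the estimator has the same conditional mean given the design under both. Their values are $\pm t(T-\vartheta)$. Hence $e\ge tT/2$.

In both cases $e\gtrsim N^{-\rho'}$. ∎

## C Proof of Theorem 4

### C.1 The Upper Bound

Put $w_k=\prod_{l\le k}b_l/\hat b_l$ and $w_0=1$. Then $w_k\in[M^{-K},M^K]$ and $\|w_k-w_{k-1}\|\lesssim\varepsilon$. Changing measure and telescoping $w_K-1$ gives
$$\mathbb EU-u=\sum_k\mathbb E_\pi\{(w_k-w_{k-1})F_k(E)\},$$
$$\mathbb E(U+J)-u=\sum_k\mathbb E_\pi\big[(w_k-w_{k-1})\{F_k(E)-\hat F_k(E)\}\big].$$
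Write $\iota=\mathbb EU$ and $z=\mathbb EZ$. We have $\|F_k(E)\|^2\le u$ and $J^2\lesssim Z$. We also have
$$M^{-K}u\le\iota\le M^Ku,\qquad z\asymp\sum_k\|\hat F_k(E)\|^2,\qquad z\le2KM^K(u+\delta^2).\tag{13}$$
It follows that
$$\mathbb E|\bar U-u|\lesssim\sqrt{u/N}+\varepsilon\sqrt u,\tag{14}$$
$$\mathbb E|\bar U+\bar J-u|\lesssim\sqrt{(u+z)/N}+\varepsilon\min(\delta,\sqrt{u+z}).\tag{15}$$

Clipping ensures that $|\hat P(E)-u|\le u+2M^K\bar U$, so the expected error is always $O(u)$. This proves (7) when $Nu\le1$. Suppose now that $Nu>1$, and consider the event
$$\mathcal G=\{|\bar U-\iota|\le\iota/2,\ |\bar Z-z|\le(z+\iota)/2\}.$$
The variables $U$ and $Z$ are bounded and nonnegative, so Chebyshev's inequality gives $\mathbb P(\mathcal G^c)\lesssim1/(Nu)$. As $\mathbb E\bar U^2\lesssim u^2$, the Cauchy–Schwarz inequality shows that $\mathcal G^c$ contributes $O(\sqrt{u/N})$.

On $\mathcal G$ we have $u\le2M^K\bar U$, so clipping cannot increase the error. There are two possibilities.

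- If the augmentation is used anywhere on $\mathcal G$, then $z\lesssim u$, and (15) gives the required bound.
- If it is omitted anywhere on $\mathcal G$, then $z>4KM^{2K}\iota\ge4KM^Ku$. By (13), $\delta^2>u$, and (14) gives the required bound.

This proves (7).

Under (A3), $\mathbb P_\pi(|R|>t)\lesssim u_t:=\min(1,t^{-p})$. For $\eta\in(0,1]$, splitting each integral where its two arguments meet gives
$$\int_0^\infty\min(u_t,\eta)\,dt\lesssim\eta^{1/q}\quad(p>1),$$
$$\int_0^\infty\min(u_t,\eta\sqrt{u_t})\,dt\lesssim\eta^{2/q}\quad(1<p<2),\qquad\int_0^\infty\min(\eta,\sqrt{u_t})\,dt\lesssim\eta^{1-2/p}\quad(p>2).$$
The right side of (7) is at most $\min(u,\sqrt{u/N})+\min(u,\varepsilon\delta,\varepsilon\sqrt u)$, which is nondecreasing in $u$. Integrating over thresholds gives $\mathbb E|\hat\mu_{\rm G}-\mu|\lesssim\mathcal R$.

### C.2 The Lower Bound

It suffices to take $K=1$. Further stages can be added with constant covariates, $b_k=\hat b_k=1/2$ and $\hat F_k=\hat F_1$. Set the reward to zero when $I=0$. We bound the risk below by each summand of $\mathcal R$ separately.

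For the first summand, take $b=\hat b=1/2$ and two reward laws that do not depend on $x$, with their average as the generator. When $p<2$, use the pair from B.2 with $\nu=16N$. When $p>2$, use rewards in $\{-1,1\}$ with means $\pm1/(8\sqrt N)$. Condition (A4) holds because $\delta\ge N^{-1/2}$, and Le Cam's argument applies.

For the second summand, let $X$ be uniform on $[0,1]$. Fix $s\in(0,1]$, $t\in(0,1/2]$ and $a\in(0,1/4]$. Rewards take the values $0$ and $T=(st)^{-1/p}$, and vanish when $X>s$. Under the null law, $b=1/2$ and $\mathbb P(R=T\mid X,I=1)=t$ on $[0,s]$. The fitted models are those of the null law.

For the alternatives, divide $[0,s]$ into equal cells. In each cell let $\zeta=\lambda_C$ on one half and $\zeta=-\lambda_C$ on the other, with independent fair signs $\lambda_C$. On $[0,s]$, set
$$b=\frac{1+a\zeta}2,\qquad\mathbb P(R=T\mid X,I=1)=t\,\frac{1+\zeta/2}{1+a\zeta}\le2t .$$
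Then (A3) holds. The errors of the fitted behavior policy and of the generator are at most $a\sqrt s$ and $t\sqrt s$. The value differs from the null value by
$$stT\,\frac{a(1/2-a)}{1-a^2}\ge\frac a4(st)^{1/q}.$$

Given $X$, the law of $(I,R)$ is affine in $\lambda_C$ and averages to the null law. The mixture therefore agrees with the null law whenever no two observations share a cell. Their total variation distance tends to zero as the number of cells grows. So the minimax risk is $\gtrsim a(st)^{1/q}$.

The choice $s=\varepsilon^2$, $t=\min(1,\delta/\varepsilon)/2$, $a=1/4$ gives $\{\varepsilon\min(\varepsilon,\delta)\}^{1/q}$. This is the required bound when $p<2$ or $\delta\le\varepsilon$. When $p>2$ and $\delta>\varepsilon$, the choice $s=\delta^2$, $t=1/2$, $a=\varepsilon/(4\delta)$ gives $\varepsilon\delta^{1-2/p}$. ∎
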